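# A short proof of the generalized degrees of freedom formula for Network Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns Network Lasso, which fits a regression at every vertex of a graph and penalizes the differences between neighboring coefficient vectors. Kirishima, Ohishi, Oda and Yanagihara obtained the divergence of its fitted values when the penalty weights depend on the response. Derivations of such formulas usually require the pattern of fused coefficients to be locally constant in the response. We prove their formulas without this property, which can fail on a set of positive measure. The stationarity equation that we differentiate remains true when a fused group splits, and almost everywhere the splitting has no first-order effect. The only analytic tools are the chain rule and Fubini's theorem. The adaptive case follows at once because least squares recovers the coefficients of a noiseless response.

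## 1 Introduction

This paper gives a short proof of the formulas of Kirishima *et al.* [6] for the generalized degrees of freedom of Network Lasso (Hallac *et al.* [5]). Each vertex of an undirected graph on $\{1,\dots,m\}$ carries a regression model

$$
y_j=X_j\beta_j+Z_j\gamma+\varepsilon_j\quad(j=1,\dots,m), \tag{1}
$$

where $X_j$ is $n_j\times k_L$, $Z_j$ is $n_j\times k_G$, and the errors are independent $N(0,\sigma^2)$ variables. A prime denotes transposition. Let $n=\sum_j n_j$, let $y$, $\beta$ and $Z$ be obtained by stacking the $y_j$, $\beta_j$ and $Z_j$, and let $X=X_1\oplus\cdots\oplus X_m$ be block diagonal. As in [6], we suppose that $\operatorname{rank}(X_j)=k_L<n_j$ and that $Z'(I_n-P_X)Z$ is invertible, where $P_X=X(X'X)^{-1}X'$.

We list each edge once, as $e=(j,\ell)$ with $j<\ell$. The Network Lasso estimate $(\hat\beta,\hat\gamma)$ minimizes

$$
\frac12\|y-X\beta-Z\gamma\|^2+\lambda\sum_{e=(j,\ell)}w_e\|\beta_j-\beta_\ell\|, \tag{2}
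$$

where $\lambda\ge0$ and the non-negative weights $W=(w_e)$ may be functions of $y$. The main example comes from adaptive Lasso (Zou [14]). It uses the least squares (LS) estimates in (1) and an exponent $\delta\geq0$:

$$
W_{\rm AL}(\delta):\qquad w_e=\|\hat\beta_{j,\rm LS}-\hat\beta_{\ell,\rm LS}\|^{-\delta}. \tag{3}
$$

Choosing $W$ and $\lambda$ by the $C_p$ criterion (Mallows [7]) requires an estimate of the generalized degrees of freedom (Efron [2], Ye [13]) of the fit $\hat y=X\hat\beta+Z\hat\gamma$. Following [6], we take this quantity to be the expectation of the divergence

$$
\widehat{\rm df}(W,\lambda)=\operatorname{tr}\left(\frac{\partial\hat y}{\partial y'}\right), \tag{4}
$$

and the problem is to compute (4). Identifying this expectation with a sum of covariances is a separate matter, which requires the conditions of Stein's lemma (Stein [9]; see Mikkelsen and Hansen [8]). We do not use that identification.

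The divergence is known for Lasso (Zou *et al.* [15]), generalized Lasso (Tibshirani and Taylor [11]) and unweighted convex clustering (Tan and Witten [10]). Vaiter *et al.* [12] treated partly smooth penalties, which include (2) when $W$ is fixed. Bernardi *et al.* [1] allowed response-dependent weights in Lasso and Group Lasso. For (2) with response-dependent weights, the formulas are Theorems 1 and 2 of [6].

The usual method is to fix the active set and then differentiate the optimality condition. Its hard step is to show that the active set is locally constant at almost every $y$. In [12], this step rests on a sensitivity theorem for partly smooth functions and on o-minimal geometry. In [6], the fused groups are held fixed during differentiation without a proof of local constancy.

Our proof has no such step. It rests on three observations.

1. Translating a whole group does not change the penalty inside it, even after the group has split. The stationarity equation formed from the groups at $y$ therefore holds on a full neighborhood of $y$.
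2. Two functions have the same derivative almost everywhere on the set where they agree. Thus, almost everywhere, fused coefficients move together to first order.
3. A single linear map expresses both the penalty in (2) and the weight in (3). The adaptive case therefore needs no separate calculation with the LS estimates.

The formulas, and the use of one coefficient vector per group, are taken from [6]. Restricting an optimality condition to directions that preserve the fused differences is a standard device [10, 11, 12]. The fact in item 2 is classical (see Evans and Gariepy [3, Section 3.1] for Lipschitz functions), and we include its proof. Our contribution is to combine items 1 and 2 so that local constancy becomes unnecessary, and to shorten the adaptive case by item 3.

Section 2 sets up the notation. Subsection 3.1 treats general weights, and Subsection 3.2 treats (3). Section 4 shows by an example that local constancy can fail with positive probability. All proofs are in the Appendix.

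## 2 Preliminaries

Fix $y$. Let $E_1,\dots,E_{\hat t}$ be the classes of vertices on which $\hat\beta_j$ takes the same value. We call them *groups*, and we write $\mathcal B$ for the set of edges joining different groups. For $\xi=(\xi_1',\dots,\xi_{\hat t}')'$ with $\xi_s\in\mathbb R^{k_L}$, define the matrices $V$ and $\Omega_e$ by

$$
\begin{aligned}
V\binom{\xi}{\gamma}&=X\beta+Z\gamma, &&\text{where }\beta_j=\xi_s\text{ for }j\in E_s,\\
\Omega_e\xi&=\xi_s-\xi_u, &&\text{where }e=(j,\ell),\ j\in E_s,\ \ell\in E_u .
\end{aligned} \tag{5}
$$

Thus $V$ is the design matrix of the grouped model, with $q=\hat tk_L+k_G$ columns. For $e\notin\mathcal B$, $\Omega_e$ is the zero matrix $O$.

For $e=(j,\ell)\in\mathcal B$, put $r_e=\|\hat\beta_j-\hat\beta_\ell\|>0$ and $\theta_e=(\hat\beta_j-\hat\beta_\ell)/r_e$. Define

$$
L=\sum_{e\in\mathcal B}\frac{w_e}{r_e}\,\Omega_e'(I_{k_L}-\theta_e\theta_e')\Omega_e,\qquad
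\bar L=\begin{pmatrix}L&O\\O&O\end{pmatrix},\qquad
M=V'V+\lambda\bar L, \tag{6}
$$

where $\bar L$ is $q\times q$. The LS estimates are linear in the response, so there is a constant matrix $C_e$ such that $\hat\beta_{j,\rm LS}-\hat\beta_{\ell,\rm LS}=C_ey$ for every $y$. The next lemma contains the linear algebra that we need (see Appendix A.1 for the proof).

**Lemma 1.** The matrix $(X,Z)$ has full column rank, and $M$ is positive definite. For every edge $e=(j,\ell)$ and all $\beta,\gamma$,

$$
C_e(X\beta+Z\gamma)=\beta_j-\beta_\ell,\qquad\text{and hence}\qquad C_eV=(\Omega_e,O).
$$

We denote the upper left and upper right blocks of $M^{-1}$ by $M_{11}$ and $M_{12}$. By Lemma 1, the fit $\hat y(z)$ for a response $z$ is the unique minimizer of

$$
F_z(\mu)=\frac12\|z-\mu\|^2+\lambda\sum_e w_e(z)\|C_e\mu\| \tag{7}
$$

over the column space $\mathcal S$ of $(X,Z)$. Moreover, $(\hat\beta,\hat\gamma)$ is a linear function of $\hat y$, so it is differentiable wherever $\hat y$ is.

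We call $y$ *regular* if $W$ and $\hat y$ are differentiable at $y$ and, for all vertices $j,\ell$,

$$
\hat\beta_j(y)=\hat\beta_\ell(y)\quad\Longrightarrow\quad
\frac{\partial\hat\beta_j}{\partial y'}(y)=\frac{\partial\hat\beta_\ell}{\partial y'}(y).
$$

A point of differentiability near which the groups are constant is clearly regular. The following lemma needs no such constancy (see Appendix A.2 for the proof).

**Lemma 2.** If $W$ and $\hat y$ are differentiable almost everywhere, then almost every $y$ is regular.

The hypothesis of Lemma 2 is the setting of [6], where differentiability of $\hat y$ is assumed and the derivatives of $W$ appear in the result.

At a regular point, let $\Gamma$ be the $q\times n$ matrix that stacks the common Jacobian of each group and then the Jacobian of $\hat\gamma$. By (5),

$$
\frac{\partial\hat y}{\partial y'}=V\Gamma. \tag{8}
$$

## 3 Main result

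### 3.1 Generalized degrees of freedom for general weights

In the next lemma, $V$ and $\mathcal B$ are those determined at $y$, whatever the groups at $z$ may be (see Appendix B.1 for the proof).

**Lemma 3.** If $\hat y$ is continuous at $y$, then for every $z$ in a neighborhood of $y$,

$$
V'\{z-\hat y(z)\}=\lambda\sum_{e\in\mathcal B}w_e(z)\,(C_eV)'\frac{C_e\hat y(z)}{\|C_e\hat y(z)\|}. \tag{9}
$$

Differentiating (9) along the columns of $V$ gives Theorem 1 of [6] (see Appendix B.2 for the proof).

**Theorem 1.** At every regular $y$,

$$
\widehat{\rm df}(W,\lambda)=\hat tk_L+k_G-\lambda\operatorname{tr}(M_{11}L)-\lambda\operatorname{tr}(M_{11}R)-\lambda\operatorname{tr}(M_{12}U),
$$

where the $\hat tk_L\times\hat tk_L$ matrix $R$ and the $k_G\times\hat tk_L$ matrix $U$ are given by

$$
\binom RU=\sum_{e\in\mathcal B}V'\frac{\partial w_e}{\partial y}\,\theta_e'\Omega_e. \tag{10}
$$

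In particular, the formula holds almost everywhere if $W$ and $\hat y$ are differentiable almost everywhere.

### 3.2 Generalized degrees of freedom for adaptive weights

For $\delta>0$, the weight in (3) is undefined on the proper subspace $\{y:C_ey=0\}$. We set it to zero there. This affects only a null set, whose points are not regular because $w_e$ is discontinuous at them. Put $a_e=C_ey/\|C_ey\|$ and

$$
R_{\rm AL}=\sum_{e\in\mathcal B}w_e^{1+1/\delta}\,\Omega_e'a_e\theta_e'\Omega_e\quad(\delta>0),\qquad R_{\rm AL}=O\quad(\delta=0). \tag{11}
$$

Lemma 1 and Theorem 1 now give Theorem 2 of [6] (see Appendix B.3 for the proof).

**Theorem 2.** Let $W=W_{\rm AL}(\delta)$, with $\delta\ge0$ and $\lambda\ge0$. At every regular $y$,

$$
\widehat{\rm df}(W_{\rm AL}(\delta),\lambda)=\hat tk_L+k_G-\lambda\operatorname{tr}(M_{11}L)+\lambda\delta\operatorname{tr}(M_{11}R_{\rm AL}).
$$

In [6], the matrices in (6), (10) and (11) are written block by block. Appendix B.4 checks that the two notations agree. The invertibility of $M$, assumed in [6], is automatic by Lemma 1. The assumption on $\hat y$ can also be dropped, although this supplement is not used in proving either theorem (see Appendix B.5 for the proof).

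**Proposition 1.** If $W$ is differentiable almost everywhere, then so is $\hat y$. In particular, the formula of Theorem 2 holds almost everywhere with no differentiability assumption.

## 4 An example

Consider two vertices joined by one edge $e$, with $k_L=1$, $k_G=0$, $X_1'X_1=X_2'X_2=1$ and $\lambda=1/2$. Write $b=C_ey$. Minimizing (2) leaves the sum of the two LS estimates unchanged and gives

$$
\hat\beta_1-\hat\beta_2=\operatorname{sign}(b)\max(|b|-w_e,0).
$$

Let $K\subset[2,3]$ be a compact, nowhere dense set of positive measure, and let $\rho:\mathbb R\to[0,1)$ be a $C^\infty$ function whose zero set is $K$. Take for $w_e$ a positive $C^\infty$ function of $b$ that equals $b-\rho(b)$ on $[1,4]$. On that interval, $\hat\beta_1-\hat\beta_2=\rho(b)$, so the vertices are fused exactly when $b\in K$.

The event $b\in K$ has positive probability, and at none of its points are the groups locally constant. Hence local constancy almost everywhere is false in the generality of Theorem 1, even for smooth positive weights.

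The formula nevertheless holds. For $1<b<4$, direct calculation gives $\widehat{\rm df}=1+d\rho/db$.

- On $K$, the function $\rho$ is minimal, so $\widehat{\rm df}=1=\hat t$.
- Off $K$, we have $M=I_2$, $L=O$ and $\operatorname{tr}R=2(1-d\rho/db)$, so Theorem 1 also gives $1+d\rho/db$.

The same graph shows that an exceptional null set is unavoidable. If $\lambda=0$ and $b=0$, the divergence is $2$, whereas $\hat tk_L=1$.

## 5 Conclusion

We proved both formulas of Kirishima *et al.* [6] by differentiating one equation that remains valid when groups split. The proof needs no stability theorem for the active set, no implicit function theorem and no Schur complement. For adaptive weights, the identity $C_eV=(\Omega_e,O)$ replaces the explicit differentiation of the LS estimates and the case analysis in Lemmas 8–10 of [6].

## A Proofs for Section 2

### A.1 Proof of Lemma 1

Suppose that $X\beta+Z\gamma=0$. Multiplying by $Z'(I_n-P_X)$ gives $\gamma=0$, and then $\beta=0$. Thus $(X,Z)$ has full column rank, and by (5) so does $V$. Each $I_{k_L}-\theta_e\theta_e'$ is an orthogonal projection, so $L$ is positive semi-definite. Hence $M$ is positive definite.

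The LS estimate for the response $X\beta+Z\gamma$ is $(\beta,\gamma)$ itself. This gives the first identity, and the second follows from (5). ∎

### A.2 Proof of Lemma 2

Let $\phi$ be one component of $\hat\beta_j-\hat\beta_\ell$, and fix $i\in\{1,\dots,n\}$. Let $N$ be the set of points at which $\phi$ is differentiable, $\phi=0$, and the $i$-th partial derivative $\partial_i\phi$ is nonzero. The set $N$ is Lebesgue measurable, because $\phi$ is continuous almost everywhere and $\partial_i\phi$ is an almost everywhere limit of difference quotients.

On any line parallel to the $i$-th axis, each point of $N$ is an isolated zero of $\phi$. The line therefore meets $N$ in a countable set, and $N$ is null by Fubini's theorem. There are finitely many choices of $\phi$ and $i$. Outside the corresponding sets $N$, every point of differentiability of $W$ and $\hat y$ is regular. ∎

## B Proofs for Section 3

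### B.1 Proof of Lemma 3

By continuity, $C_e\hat y(z)\ne0$ for all $e\in\mathcal B$ when $z$ is near $y$. Fix such a $z$. The columns of $V$ lie in $\mathcal S$, so the function

$$
h\longmapsto F_z(\hat y(z)+Vh)\qquad(h\in\mathbb R^q)
$$

has a minimum at $h=0$. Its penalty terms with $e\notin\mathcal B$ are constant in $h$, because $C_eV=O$. All its other terms are differentiable at $h=0$. Setting the gradient at $h=0$ equal to zero gives (9). ∎

### B.2 Proof of Theorem 1

Put $S=\Gamma V$. By (8), $\widehat{\rm df}=\operatorname{tr}(V\Gamma)=\operatorname{tr}S$, and the map $h\mapsto\hat y(y+Vh)$ has Jacobian $VS$ at $h=0$. The map $x\mapsto x/\|x\|$ has Jacobian $(I_{k_L}-\theta_e\theta_e')/r_e$ at $x=C_e\hat y(y)$.

Substitute $z=y+Vh$ in (9) and differentiate at $h=0$:

$$
V'V(I_q-S)=\lambda\sum_{e\in\mathcal B}(C_eV)'\left\{\frac{w_e}{r_e}(I_{k_L}-\theta_e\theta_e')C_eVS+\theta_e\frac{\partial w_e}{\partial y'}V\right\}.
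$$

Since $C_eV=(\Omega_e,O)$, the right-hand side is $\lambda\bar LS+\lambda\bar R'$, where $\bar R=\begin{pmatrix}R&O\\U&O\end{pmatrix}$. Adding $\lambda\bar L(I_q-S)$ to both sides gives

$$
M(I_q-S)=\lambda(\bar L+\bar R').
$$

Multiply by $M^{-1}$ and take traces. As $M^{-1}$ is symmetric, $\operatorname{tr}(M^{-1}\bar R')=\operatorname{tr}(M^{-1}\bar R)$, and therefore

$$
q-\widehat{\rm df}=\lambda\{\operatorname{tr}(M_{11}L)+\operatorname{tr}(M_{11}R)+\operatorname{tr}(M_{12}U)\}.
$$

The last assertion of the theorem follows from Lemma 2. ∎

### B.3 Proof of Theorem 2

For $\delta=0$ the weights are constant, so $R$ and $U$ vanish. For $\delta>0$ we have $w_e=\|C_ey\|^{-\delta}$, and Lemma 1 gives

$$
V'\frac{\partial w_e}{\partial y}=-\delta\|C_ey\|^{-\delta-1}(C_eV)'a_e=-\delta w_e^{1+1/\delta}\binom{\Omega_e'a_e}{0}.
$$

By (10), $R=-\delta R_{\rm AL}$ and $U=O$. Theorem 1 completes the proof. ∎

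### B.4 Agreement with the notation of [6]

Let $v_{su}$ be the total weight of the edges between $E_s$ and $E_u$. Let $\theta_{su}$ be the unit vector in the direction of $\hat\beta_j-\hat\beta_\ell$, for $j\in E_s$ and $\ell\in E_u$.

For an edge between these groups and any $k_L\times k_L$ matrix $Q$, the matrix $\Omega_e'Q\Omega_e$ has $Q$ in blocks $(s,s)$ and $(u,u)$, has $-Q$ in blocks $(s,u)$ and $(u,s)$, and is zero elsewhere. Neither $\theta_e\theta_e'$ nor $a_e\theta_e'$ depends on the orientation of $e$. Collecting edges by pairs of groups therefore turns $L$ and $R_{\rm AL}$ into equations (13) and (19) of [6]. The blocks of $V'V$ are the matrices $A$, $B$, $B'$ and $Z'Z$ of [6], so $M$ also agrees.

Finally, the $p$-th column block of $\sum_{e\in\mathcal B}(\partial w_e/\partial y)\theta_e'\Omega_e$ is $\sum_{u\ne p}(\partial v_{pu}/\partial y)\theta_{pu}'$, where the groups are held fixed in $v_{pu}$. Multiplication by $V'$ gives the blocks

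$$
R_{sp}=\sum_{u\ne p}\sum_{j\in E_s}X_j'\frac{\partial v_{pu}}{\partial y_j}\theta_{pu}',\qquad
U_p=\sum_{u\ne p}\sum_{j=1}^mZ_j'\frac{\partial v_{pu}}{\partial y_j}\theta_{pu}',
$$

which is equation (18) of [6].

### B.5 Proof of Proposition 1

Write $\mu=\hat y(y)$ and $\nu=\hat y(z)$. Strong convexity of (7) on $\mathcal S$ shows that both $F_y(\nu)-F_y(\mu)$ and $F_z(\mu)-F_z(\nu)$ are at least $\|\nu-\mu\|^2/2$. Adding these inequalities gives

$$
\|\nu-\mu\|^2\le(z-y)'(\nu-\mu)+\lambda\sum_e\{w_e(y)-w_e(z)\}\{\|C_e\nu\|-\|C_e\mu\|\}.
$$

With $\|C_e\|$ denoting the operator norm, it follows that

$$
\|\hat y(z)-\hat y(y)\|\le\|z-y\|+\lambda\sum_e\|C_e\|\,|w_e(z)-w_e(y)|. \tag{12}
$$

Stepanov's theorem (Federer [4, Theorem 3.1.9]) states that a map $f:\mathbb R^n\to\mathbb R^k$ is differentiable at almost every point $y$ at which $\limsup_{z\to y}\|f(z)-f(y)\|/\|z-y\|<\infty$. By (12), $\hat y$ satisfies this condition wherever $W$ is differentiable. This proves the first assertion.

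The weights (3) are smooth outside a finite union of proper subspaces, so the second assertion follows from Lemma 2 and Theorem 2. ∎
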